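# A Short Proof That Preconditioned SGD Matches Ridge Regression for Least Square Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass stochastic gradient descent (SGD) regularizes implicitly, but on ill-conditioned least square problems it can generalize much worse than ridge regression. The main theorem of Su, Zou and Wu (2024) says that the preconditioner $(\beta H+I)^{-1}$ closes this gap up to a constant factor. Their argument imports two sharp risk bounds, one resting on an operator calculus for SGD and the other on random matrix theory. We give a short proof that imports neither. First, we bound the risk of ridge from below by completing a square and leaving out one sample. Second, we bound the risk of SGD from above by a scalar induction. Finally, an explicit choice of $\beta$ makes the two bounds agree. The features need only satisfy a fourth-moment condition, and one explicit sample size suffices for all ridge parameters. As extensions, we remove the sample size condition for features with independent coordinates and treat preconditioners estimated from unlabeled data.

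## 1 Introduction

SGD often generalizes well without an explicit penalty. In least square problems, this effect can be measured by comparing SGD with ridge regression on each problem instance. Zou et al. (2021) found that either method can win. SGD falls behind when the large eigenvalues of the covariance $H$ force a stepsize too small to learn the remaining directions.

Su, Zou and Wu (2024) proposed to precondition SGD by $G=(\beta H+I)^{-1}$. Their main theorem, titled *Preconditioned-SGD comparable to standard ridge regression*, concerns a constant signal-to-noise ratio and a sufficiently large sample. It says that for every ridge parameter, some stepsize and some $\beta$ bring the excess risk of SGD within a constant factor of that of ridge.

Most of the work behind their argument lies in two earlier results. One is the SGD upper bound of Zou et al. (2023), proved through recursions of fourth-order operators. The other is the ridge lower bound of Zou et al. (2021), adapted from Tsigler and Bartlett (2023), which requires concentration of random Gram matrices. The two are then compared coordinate by coordinate around a critical spectral index, in two stepsize regimes. This leads to our question:

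> *Can the comparison be proved directly from the moment assumptions, without either theory?*

**Our contributions.** We show that it can.

- We prove both risk bounds from first principles (Theorems 4.1 and 4.2). The tools are the Cauchy–Schwarz and Jensen inequalities, the Sherman–Morrison formula, and orthogonality of martingale differences.
- We deduce the main theorem with explicit hyperparameters, in any dimension and uniformly in the ridge parameter (Theorem 4.3). **Appendices A and B contain the entire proof.** It uses no concentration inequality, no operator calculus and no critical index.
- We add three extensions that the main proof does not use. They cover all sample sizes under independent coordinates, preconditioned ridge, and estimated preconditioners.

**Notation.** We write $\|w\|_A^2=w^\top Aw$, and $\|\cdot\|$ is the Euclidean or operator norm. Coordinates $w[i]$ and entries $A_{ij}$ refer to an eigenbasis of $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We set $\lambda_i=0$ beyond the dimension, and $r_k=\sum_{i>k}\lambda_i$. The symbol $\lesssim$ hides a factor depending only on the constants $\alpha,\gamma,\rho$ of Section 3.

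## 2 Related Work

**Excess Risk Bounds of Ridge Regression.** The quantities $B$ and $D$ below are the classical bias and degrees of freedom of ridge (see Hsu et al., 2012). That the spectral tail acts as an additional penalty is due to Bartlett et al. (2020) and Tsigler and Bartlett (2023). The lower bound imported by Su, Zou and Wu was established for Gaussian features, with an extension to independent, symmetric, sub-Gaussian coordinates (Zou et al., 2021). We borrow the combination of exchangeability and rank-one updates from Mourtada and Rosasco (2022), who used it for upper bounds.

**Excess Risk Bounds of SGD.** Theorem 4.2 is a coarse form of the bound of Zou et al. (2023), and the ideas in its proof are known. Viewing SGD as gradient descent plus martingale noise goes back to Polyak and Juditsky (1992). Jain et al. (2017) bound the iterates crudely before treating their average, and Paquette et al. (2021) describe the risk by a scalar recursion. Meterez et al. (2025) simplify the sharp analysis by working in the eigenbasis, and Zhao et al. (2026) refine its bounds.

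**Implicit Regularization of SGD and Explicit Regularization.** Wu et al. (2025) and Kim et al. (2026) prove instance-wise comparisons for gradient descent and principal component regression, assuming independent coordinates. The closest precedent for Theorem 4.1 is Kahalé (2026), who also bounds the risk of ridge from below under moment conditions. He compares ridge with an initially regularized SGD. That comparison requires a lower bound on the penalty and loses logarithmic factors in the noisy case.

**Preconditioning in SGD and Ridge.** The preconditioner, the comparison theorem, and its variants with a matrix penalty or unlabeled data are due to Su, Zou and Wu (2024). We know of no other proof of their theorem. The idea of paying for leftover SGD bias with ridge variance appears in Zou et al. (2021), where SGD receives additional samples.

## 3 Problem Setup and Preliminaries

The feature $x$ and the parameter $w^*\neq0$ lie in a separable Hilbert space of dimension $d\le\infty$. The response is $y=\langle x,w^*\rangle+\epsilon$, and $H=\mathbb E[xx^\top]$. An estimator $w$ is measured by
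$$\mathrm{Risk}(w)=\mathbb E\|w-w^*\|_H^2,$$
which is twice its expected excess risk.

**Assumption 3.1 (Regularity).** $H\succ0$ and $\operatorname{tr}H<\infty$.

**Assumption 3.2 (Fourth moment).** $\mathbb E[xx^\top Axx^\top]-HAH\preceq\alpha\operatorname{tr}(AH)H$ for every $A\succeq0$.

**Assumption 3.3 (Noise of level $\sigma^2$).** $\mathbb E[\epsilon^2xx^\top]\preceq\sigma^2H$. Moreover, $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\ge\gamma\sigma^2$ for a constant $\gamma>0$.

These are the assumptions of Su, Zou and Wu, with the second sentence of Assumption 3.3 made explicit. They use it through the imported ridge bound, which assumes independent centered noise of variance $\sigma^2$. The theorem is false if $\sigma^2$ is merely an upper bound (Appendix F).

Put $\kappa=1+\alpha$. Since $HAH\preceq\operatorname{tr}(AH)H$, every $A\succeq0$ and every vector $h$ satisfy
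$$\mathbb E\big[(x^\top Ax)\langle x,h\rangle^2\big]\le\kappa\operatorname{tr}(AH)\|h\|_H^2.\tag{1}$$

**Preconditioned SGD.** Let $N\ge2$ be even. Starting from $w_0=0$ and using a fresh sample at each step, set
$$w_{t+1}=w_t-\eta(\langle w_t,x_t\rangle-y_t)Gx_t,\qquad w_{\rm sgd}(N,G;\eta)=\frac2N\sum_{t=N/2}^{N-1}w_t.$$

**Preconditioned ridge regression.** Stack $N$ independent features as the rows of $X$ and their responses in $\mathbf y$. For $\lambda>0$ and $M\succ0$, set
$$w_{\rm ridge}(N,M;\lambda)=\arg\min_w\|Xw-\mathbf y\|^2+\lambda\|w\|_M^2.$$
For standard ridge, $M=I$, write $S=X^\top X$ and $Q=\lambda(S+\lambda I)^{-1}$. The estimation error is $-Qw^*+\sum_j\epsilon_j(S+\lambda I)^{-1}x_j$. The noise is conditionally centered, so the risk is the sum of
$$\mathrm{RidgeBias}=\mathbb E\|Qw^*\|_H^2,\qquad\mathrm{RidgeVariance}=\sum_{j=1}^N\mathbb E\big[\epsilon_j^2\|(S+\lambda I)^{-1}x_j\|_H^2\big].$$

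**General set-up.** As in the original theorem, both methods receive $N$ samples, and $\|w^*\|_H^2\le\rho^2\sigma^2$ for a constant $\rho$. We do not need the hypothesis that ridge is generalizable.

## 4 Main Results

**Overview of the results.** We compare both methods with ridge regression on the population. For an integer $k\ge N$, define
$$\mu=\frac{\lambda+r_k}{k},\qquad p_i=\frac{\lambda_i}{\lambda_i+\mu},\qquad B=\sum_i(1-p_i)^2\lambda_iw^*[i]^2,\qquad D=\sum_ip_i^2.$$
The main theorem uses $k=N$, and only an extension needs a larger $k$. By the choice of $\mu$,
$$D\le\sum_ip_i\le k+\frac{r_k}{\mu}\le2k.\tag{2}$$
We will show that
$$\mathrm{Risk}(w_{\rm sgd})\ \lesssim\ B+\frac{\sigma^2D}{N}\ \lesssim\ \mathrm{Risk}(w_{\rm ridge}).$$
The assumptions of Section 3 hold throughout.

### 4.1 Excess Risk of Preconditioned SGD and Ridge Regression

**Theorem 4.1 (Lower bound for ridge).** For every $\lambda>0$ and $k\ge N$:

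(a) if $N\mu\le2\lambda$, then $\mathrm{RidgeBias}\ge B/4$;

(b) $\mathrm{RidgeVariance}\ge\gamma\sigma^2ND/(12\kappa^2k^2)$.

For (a), we test the error of ridge against one deterministic vector, the error of population ridge. This replaces the symmetry normally used to cancel off-diagonal terms. For (b), we observe that a coordinate fitted by ridge costs variance, while a coordinate not yet fitted picks up noise from the next sample.

**Theorem 4.2 (Upper bound for preconditioned SGD).** Let $G\succeq0$ be bounded, let $u=H^{1/2}w^*$, and let $K=\eta H^{1/2}GH^{1/2}$ have eigenvalues $\theta_1\ge\theta_2\ge\cdots$. If $\operatorname{tr}K\le1/(2\kappa)$, then
$$\mathrm{Risk}(w_{\rm sgd})\le\big\|(I+NK/2)^{-1}u\big\|^2+2(\sigma^2+\alpha\|u\|^2)\,N\sum_i\min\{\theta_i,2/N\}^2.$$

### 4.2 Design of the Precondition Matrix

**Motivation of design.** Take $k=N$. To imitate population ridge, we would like $N\theta_i$ to be of order $\lambda_i/\mu$, but this may violate the trace condition. The preconditioner $(\beta H+I)^{-1}$ caps these rates at about $1/\delta$, where $\delta=\beta\mu$.

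At most $4D$ eigenvalues exceed $\mu$, so the cap $1/\delta=N/D$ keeps the trace bounded. It adds at most about $\delta^2\|w^*\|_H^2$ to the bias, and the variance of ridge pays for this amount.

**Design of precondition.** We choose
$$G=(\beta^*H+I)^{-1},\qquad\beta^*=\frac{D}{\lambda+r_k},\qquad\eta^*=\frac1{20\kappa(\lambda+r_k)}.\tag{3}$$
Neither parameter depends on $w^*$ or $\sigma$.

Su, Zou and Wu instead compare bias with bias, treating $s\mapsto(1+\beta s)e^{-N\eta s/(1+\beta s)}$ as decreasing. This function increases once $\beta(1+\beta s)>N\eta$. The choice (3) avoids that step.

### 4.3 Effectiveness of Preconditioned SGD in Theoretical Setting

**Theorem 4.3 (Main theorem).** Let $\lambda>0$, and let $N$ be large enough that
$$\sum_{i>N}\lambda_i\le\max\left\{\lambda,\ \frac{\|w^*\|_H^2}{\|w^*\|^2}\right\}.\tag{4}$$
Then the choice (3) with $k=N$ gives
$$\mathrm{Risk}\big(w_{\rm sgd}(N,G;\eta^*)\big)\lesssim\mathrm{Risk}\big(w_{\rm ridge}(N,I;\lambda)\big).\tag{5}$$

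Since $\operatorname{tr}H<\infty$, every sufficiently large $N$ satisfies (4) for all $\lambda>0$ at once. This is the statement of Su, Zou and Wu. In finite dimension, $N\ge d$ always suffices, however ill-conditioned $H$ is.

Under moment assumptions alone, some condition on $N$ is necessary (Appendix F). For the features covered by the ridge bound that they import, none is needed.

**Theorem 4.4 (All sample sizes).** Suppose the coordinates $x[i]$ are independent and centered. Then (5) holds for every even $N$ and every $\lambda>0$, using (3) with $k=\lceil1536\kappa\rceil N$.

A change of variables handles a matrix penalty.

**Corollary 4.5 (Preconditioned ridge).** Let $M\succ0$, $\hat x=M^{-1/2}x$, $\hat w^*=M^{1/2}w^*$ and $\hat H=M^{-1/2}HM^{-1/2}$, with $\operatorname{tr}\hat H$ and $\|\hat w^*\|$ finite. Suppose the transformed problem satisfies the hypothesis of Theorem 4.3 or 4.4, and compute $\beta^*,\eta^*$ from $\hat H$. Then $G=M^{-1/2}(\beta^*\hat H+I)^{-1}M^{-1/2}$ gives
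$$\mathrm{Risk}\big(w_{\rm sgd}(N,G;\eta^*)\big)\lesssim\mathrm{Risk}\big(w_{\rm ridge}(N,M;\lambda)\big).$$

When $M$ commutes with $H$, as Su, Zou and Wu assume, this $G$ is their preconditioner.

### 4.4 Effectiveness of Preconditioned SGD with Estimation

Let $\Sigma=n^{-1}\sum_{l=1}^n\tilde x_l\tilde x_l^\top$ be computed from $n$ further independent copies of $x$.

**Theorem 4.6 (Estimated preconditioner).** In the setting of Theorem 4.3 or 4.4, let $n\ge10240\kappa D$ and replace $G$ by $\tilde G=(\beta^*\Sigma+I)^{-1}$. Then (5) holds, conditionally on $\Sigma$, with probability at least $1-e^{-n/(32\kappa^2)}-\kappa/n$. If $x\sim\mathcal N(0,H)$, the term $\kappa/n$ can be replaced by $e^{-n/8}$.

By (2), a number of unlabeled samples proportional to $N$ is always enough.

## 5 Discussion

**Conclusion.** Comparing preconditioned SGD with ridge regression does not require a sharp theory of either method. Elementary inequalities place $B+\sigma^2D/N$ between the two risks, and the same quantity $D$ determines how much to precondition.

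**Limitation and Future Work.** We have not optimized the constants. The hyperparameters depend on the spectrum of $H$, even in Theorem 4.6, and it would be useful to select them from data. The exponential probability in that theorem uses Gaussian features, as does the corresponding argument of Su, Zou and Wu. We do not treat two of their secondary results: the converse comparison, and the estimated preconditioner built from $\Sigma^{1/2}M^{-1}\Sigma^{1/2}$.

## Appendix A. Excess Risk Analysis of Preconditioned SGD and Ridge

### A.1 Excess risk of SGD

**Proof of Theorem 4.2.** The error $f_t=H^{1/2}(w_t-w^*)$ satisfies $f_0=-u$ and
$$f_{t+1}=(I-K)f_t+\zeta_t,\qquad\zeta_t=\eta H^{1/2}G\big[(H-x_tx_t^\top)(w_t-w^*)+\epsilon_tx_t\big].$$
The $\zeta_t$ are martingale differences. Assumptions 3.2 and 3.3 give $\mathbb E[\zeta_t\zeta_t^\top]\preceq s_tK^2$, where $s_t=\sigma^2+\alpha\mathbb E\|f_t\|^2$. Unrolling the recursion,
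$$f_t=-(I-K)^tu+\sum_{j<t}(I-K)^{t-1-j}\zeta_j.\tag{6}$$
The terms are orthogonal in $L^2$, and $\sum_{j\ge0}\theta_i^2(1-\theta_i)^{2j}\le\theta_i$. Hence
$$\mathbb E\|f_t\|^2\le\|u\|^2+\operatorname{tr}(K)\max_{j<t}s_j.$$
Since $\alpha\operatorname{tr}K\le1/2$, induction gives $s_t\le2(\sigma^2+\alpha\|u\|^2)$ for all $t$.

Now average (6) over $N/2\le t<N$, and work along the $i$-th eigenvector of $K$. The coefficient of $-u$ lies between $0$ and $(1-\theta_i)^{N/2}\le(1+N\theta_i/2)^{-1}$. The coefficient of each $\zeta_j$ is $2/N$ times a sum of at most $N/2$ distinct powers of $1-\theta_i$, so it is at most $\min\{1,2/(N\theta_i)\}$.

Each of the at most $N$ noise terms therefore contributes at most $s_j\min\{\theta_i,2/N\}^2$ to the second moment. Sum over $i$ and $j$. ∎

### A.2 Excess risk of ridge regression

**Proof of Theorem 4.1.**

**Bias.** Let $b=\mu(H+\mu I)^{-1}w^*$ and $v=w^*-b$, so that $B=\|b\|_H^2$ and $Hb=\mu v$. Put $g=(XX^\top+\lambda I)^{-1}Xv$. Then $(I-Q)v=X^\top g$ and $XQv=\lambda g$, and thus
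$$v^\top Qv=(Qv+X^\top g)^\top Qv=\|v-X^\top g\|^2+\lambda\|g\|^2.$$
Using $w^*=b+v$, we get
$$B-b^\top HQw^*=\mu v^\top\big[(I-Q)b-Qv\big]=\mu\big[g^\top Xb-\lambda\|g\|^2-\|v-X^\top g\|^2\big].\tag{7}$$
Drop the last term and complete the square. The right side is at most $\mu\|Xb\|^2/(4\lambda)$, whose expectation is $N\mu B/(4\lambda)\le B/2$. By Cauchy–Schwarz,
$$B/2\le\mathbb E[b^\top HQw^*]\le\sqrt{B\cdot\mathrm{RidgeBias}}.$$
This proves (a).

**Variance.** Let $x$ be the last sample, $a=(S+\lambda I)^{-1}x$, and $R=(\mathbb E\|a\|_H^2)^{1/2}$. By exchangeability, $\mathrm{RidgeVariance}\ge\gamma\sigma^2NR^2$.

Let $Q'$ be the matrix $Q$ formed without $x$. Then $0\prec Q\preceq Q'\preceq I$, and the Sherman–Morrison formula gives
$$a=Q'x/Y,\qquad Y=\lambda+x^\top Q'x.$$
Define
$$q_i=Q'_{ii}\in(0,1],\qquad\tau=\lambda+\sum_i\lambda_iq_i,\qquad c_i=\lambda_iq_i/\tau.$$
We bound both $1-q_i$ and $c_i$ in terms of $a$.

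First, $I-Q=\sum_j(S+\lambda I)^{-1}x_jx_j^\top$. Exchangeability and Cauchy–Schwarz give
$$\mathbb E[1-q_i]\le\mathbb E[1-Q_{ii}]=N\,\mathbb E\big[a[i]x[i]\big]\le N\big(\lambda_i\mathbb E\,a[i]^2\big)^{1/2}.\tag{8}$$

Second, let $\mathbb E'$ integrate over $x$ alone, and put $U=(Q'x)[i]^2$. We have $\mathbb E'U\ge\lambda_iq_i^2$, and (1) gives $\mathbb E'[UY]\le\kappa\tau\,\mathbb E'U$. Apply Jensen's inequality to $Y^{-2}$ under the probability density $U/\mathbb E'U$:
$$\lambda_i\mathbb E'a[i]^2=\lambda_i\mathbb E'[U/Y^2]\ge\frac{\lambda_i\mathbb E'U}{\kappa^2\tau^2}\ge\frac{c_i^2}{\kappa^2}.$$
Summing over $i$ and taking expectations gives $\mathbb E\|c\|^2\le\kappa^2R^2$, so $\mathbb E\|c\|\le\kappa R$.

To combine the two estimates, note that $\tau\le k\mu+\sum_{i\le k}\lambda_iq_i$. Dividing by $\tau$ gives $1\le k\mu/\tau+\sqrt k\,\|c\|$. Multiply this by $p_iq_i$ and use $\mu p_i\le\lambda_i$ to obtain
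$$p_i\le(1-q_i)+p_iq_i\le(1-q_i)+kc_i+p_i\sqrt k\,\|c\|.$$
Take expectations and then the $\ell_2$ norm over $i$. By (8) and (2),
$$\sqrt D\le NR+k\kappa R+\sqrt{Dk}\,\kappa R\le(2+\sqrt2)\kappa kR.$$
Since $(2+\sqrt2)^2<12$, this proves (b). ∎

## Appendix B. Analysis of Preconditioned SGD with Standard Ridge Regression

**Proof of Theorem 4.3.** We keep $k$ general until the last step. Put
$$\delta=D/k\le2,\qquad\ell=40\kappa k/N\ge1,\qquad T_i=\frac{\lambda_i}{\mu+\delta\lambda_i}.$$
Under (3), $\theta_i=T_i/(20\kappa k)$, so $N\theta_i/2=T_i/\ell$.

**Stepsize.** We have $T_i\le1/\delta$ and $T_i(1-p_i)\le(\lambda_i/\mu)(1-p_i)=p_i$. Since $1\le2(1-p_i)+p_i^2$, it follows that
$$\sum_iT_i\le\sum_i\big(2p_i+p_i^2/\delta\big)\le5k.\tag{9}$$
Thus $\operatorname{tr}K\le1/(4\kappa)$, and Theorem 4.2 applies.

**Bias.** For every $i$,
$$\frac1{1+N\theta_i/2}\le\frac{\ell}{1+T_i}\le\ell\,\frac{\mu+\delta\lambda_i}{\mu+\lambda_i}\le\ell\,(1-p_i+\delta).$$
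The first term in Theorem 4.2 is therefore at most $2\ell^2(B+\delta^2\|u\|^2)$, and $\delta^2\le2D/N$.

**Variance.** Since $\theta_i\le\lambda_i/(N\mu)$, we have $\min\{\theta_i,2/N\}\le4p_i/N$. The second term is therefore at most $32(\sigma^2+\alpha\|u\|^2)D/N$.

**Comparison.** Recall that $\|u\|^2\le\rho^2\sigma^2$. Whenever $k\lesssim N$, these bounds and Theorem 4.1(b) give
$$\mathrm{Risk}(w_{\rm sgd})\lesssim B+\frac{\sigma^2D}{N},\qquad\frac{\sigma^2D}{N}\lesssim\mathrm{RidgeVariance}.\tag{10}$$
It remains to bound $B$. Take $k=N$. If $r_N\le\lambda$, then $B\le4\,\mathrm{RidgeBias}$ by Theorem 4.1(a).

Otherwise (4) gives $\lambda<r_N\le\|u\|^2/\|w^*\|^2\le\lambda_1$. Then $\mu\le2r_N/N\le\lambda_1$, so $D\ge p_1^2\ge1/4$. Since $\lambda_i(1-p_i)^2\le\mu/4$,
$$B\le\frac{\mu\|w^*\|^2}{4}\le\frac{\|u\|^2}{2N}\le\frac{2\rho^2\sigma^2D}{N}.$$
In both cases (10) yields (5). ∎

This completes the proof of the main theorem.

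## Appendix C. Analysis with Independent Coordinates

Theorems 4.4 and 4.6 use a form of the small-ball method (Koltchinskii and Mendelson, 2015). It rests on two textbook inequalities (Boucheron et al., 2013), in which $\varepsilon_l$ are independent uniform signs.

- *Symmetrization.* For independent bounded processes $F_l$,
$$\mathbb E\sup_g\sum_l\big(\mathbb EF_l(g)-F_l(g)\big)\le2\,\mathbb E\sup_g\sum_l\varepsilon_lF_l(g).$$
- *Contraction.* For a $C$-Lipschitz function $\psi$, weights $\omega_l\ge0$ and real functions $s_l$,
$$\mathbb E\sup_g\sum_l\varepsilon_l\omega_l\psi(s_l(g))\le C\,\mathbb E\sup_g\sum_l\varepsilon_l\omega_ls_l(g).$$

**Lemma C.1.** Let $z_l$ be independent random vectors, and let $\omega_l\ge0$ sum to one. Suppose $\mathbb E\langle z_l,g\rangle^2=1$ and $\mathbb E\langle z_l,g\rangle^4\le\nu$ for all $l$ and all $g$ in a set $\mathcal S$. Put $\psi(s)=\min\{s^2,\nu\}$ and
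$$\Delta=\sup_{g\in\mathcal S\cup\{0\}}\sum_l\omega_l\big[\mathbb E\psi(\langle z_l,g\rangle)-\psi(\langle z_l,g\rangle)\big]\ge0.$$
Then $\sum_l\omega_l\langle z_l,g\rangle^2\ge3/4-\Delta$ for all $g\in\mathcal S$, and
$$\mathbb E\Delta\le4\sqrt\nu\ \mathbb E\sup_{g\in\mathcal S\cup\{0\}}\Big\langle\sum_l\varepsilon_l\omega_lz_l,\ g\Big\rangle.$$

**Proof.** The first claim follows from $s^2\ge\psi(s)\ge s^2-s^4/(4\nu)$. The second follows from symmetrization and contraction, because $\psi$ is $2\sqrt\nu$-Lipschitz. Countable sums follow by truncation, since $\psi$ is bounded. ∎

**Proof of Theorem 4.4.** By (10), it suffices to show $\mathrm{RidgeBias}\ge B/16$. If $r_k=0$, Theorem 4.1(a) applies. Otherwise $d>k$, and we use the term that was dropped from (7).

For each $l$ with $2l\le d$, choose a deterministic unit vector $h_l\perp v$ supported on coordinates $2l-1$ and $2l$. The $h_l$ are orthonormal, and $\|h_l\|_H^2\ge\lambda_{2l}$. The vectors $z_l=Xh_l/\|h_l\|_H\in\mathbb R^N$ have jointly independent, centered entries of unit variance.

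By (1), each coordinate of $x$ satisfies $\mathbb EZ^4\le3\kappa(\mathbb EZ^2)^2$. This inequality is preserved by sums of independent centered variables. Hence Lemma C.1 applies on the unit sphere of $\mathbb R^N$ with $\nu=3\kappa$.

Let $W=\sum_l\min\{\lambda_{2l},\lambda_k\}$ and $\omega_l=\min\{\lambda_{2l},\lambda_k\}/W$. Then $W\ge k\lambda_k/2$, so $\omega_l\le2/k$. Also $W\ge\sum_{l\ge k/2}\lambda_{2l}\ge r_k/2$. The lemma gives
$$\mathbb E\Delta\le4\sqrt{3\kappa}\,\Big(N\sum_l\omega_l^2\Big)^{1/2}\le4\sqrt{6\kappa N/k}\le1/4.$$
By Markov's inequality, the event $\mathcal A=\{\Delta\le1/2\}$ has probability at least $1/2$. On this event, every $g\in\mathbb R^N$ satisfies
$$\|v-X^\top g\|^2\ge\sum_l\langle Xh_l,g\rangle^2\ge\frac W4\|g\|^2\ge\frac{r_k}{8}\|g\|^2.$$
Since $\lambda+r_k/8\ge N\mu$, the right side of (7) is at most $\|Xb\|^2/(4N)$ on $\mathcal A$. Integrating over $\mathcal A$ and using Cauchy–Schwarz gives
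$$B/2-\sqrt{B\cdot\mathrm{RidgeBias}}\le B/4,$$
as required. ∎

## Appendix D. Analysis of Preconditioned SGD with Preconditioned Ridge Regression

**Proof of Corollary 4.5.** Substitute $\hat x=M^{-1/2}x$ and $\hat w=M^{1/2}w$. This preserves predictions, risks, and the assumptions of Section 3 with their constants. It turns ridge with penalty $\lambda\|w\|_M^2$ into standard ridge. It turns SGD with preconditioner $G$ into SGD with preconditioner $M^{1/2}GM^{1/2}=(\beta^*\hat H+I)^{-1}$. Apply Theorem 4.3 or 4.4. ∎

## Appendix E. Analysis of Preconditioned SGD with Empirical Estimation

**Proof of Theorem 4.6.** The ridge bounds are unchanged, so it suffices to recover the first inequality of (10). Write $\beta=\beta^*=\delta/\mu$ and $K=\eta^*H^{1/2}\tilde GH^{1/2}$.

**Stepsize.** Apply Lemma C.1 with $z_l=\tilde x_l$, $\omega_l=1/n$, $\nu=\kappa$ and
$$\mathcal S=\{g:\|g\|_H=1,\ \|g\|^2\le\beta\}.$$
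On $\mathcal S$ we have $\|g\|_{H+I/\beta}^2\le2$. By (9), $\operatorname{tr}[H(H+I/\beta)^{-1}]=\delta\sum_iT_i\le5D$. Cauchy–Schwarz therefore gives
$$\mathbb E\Delta\le4\sqrt{10\kappa D/n}\le1/8.$$
Changing one sample changes $\Delta$ by at most $\kappa/n$. McDiarmid's inequality then states that $\mathbb P(\Delta>\mathbb E\Delta+s)\le e^{-2ns^2/\kappa^2}$. Hence $\Delta\le1/4$ except with probability $e^{-n/(32\kappa^2)}$.

On this event, each $g$ with $\|g\|_H=1$ has either $\|g\|^2>\beta$ or $\|g\|_\Sigma^2\ge1/2$. Thus $\beta H\preceq I+2\beta\Sigma$, which gives $\tilde G\preceq2G$ and $\operatorname{tr}K\le1/(2\kappa)$.

**Bias.** Let $J=\mu I+\delta\Sigma$, $F=H^{1/2}J^{-1/2}$ and $T=FF^\top$, so that $NK/2=T/\ell$. With $b,v$ as in Appendix A.2, we have $Jv=Hb+\delta\Sigma v$. Therefore
$$u=H^{1/2}(b+v)=(I+T)H^{1/2}b+FJ^{-1/2}\delta\Sigma v.$$
Since $\|(I+T)^{-1}F\|\le1/2$ and $\delta\Sigma\preceq J$,
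$$\|(I+NK/2)^{-1}u\|\le\ell\,\|(I+T)^{-1}u\|\le\ell\Big(\sqrt B+\tfrac12\sqrt\delta\,\|v\|_\Sigma\Big).$$
By (1) and Chebyshev's inequality, $\|v\|_\Sigma^2\le2\|v\|_H^2\le2\|u\|^2$ except with probability $\kappa/n$. For Gaussian features, the exceptional probability is $\mathbb P(\chi_n^2>2n)\le(2/e)^{n/2}\le e^{-n/8}$. As $\delta\le D/N$, the first term of Theorem 4.2 is $\lesssim B+\sigma^2D/N$.

**Variance.** Since $\tilde G\preceq I$, the min–max principle gives $\theta_i\le\eta^*\lambda_i\le\lambda_i/(N\mu)$. The variance bound of Appendix B applies unchanged. ∎

## Appendix F. Concrete Examples for Comparing Ridge and SGD

### F.1 The noise level must be bounded from below

Let $d=1$, $x\sim\mathcal N(0,1)$, $w^*=1$ and $\epsilon=0$. The upper bound in Assumption 3.3 holds with $\sigma=1$. For any fixed $N$, the ridge risk tends to zero as $\lambda\to0$.

The SGD error is a nonzero polynomial in the features. Its risk is therefore a strictly positive polynomial in the single real variable $\eta G$, and has a positive infimum. So (5) fails for small $\lambda$, whatever the tuning.

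### F.2 Moment assumptions alone require a condition on $N$

Let $N\ge4$, $d=N^2+1$ and $w^*=e_1$, with independent noise $\epsilon\sim\mathcal N(0,1)$. With probability $1/2$ let $x=\sqrt2e_1$, and otherwise let $x=\sqrt2(0,z)$ with $z\sim\mathcal N(0,I_{N^2})$. Then $H=I$, and Assumption 3.2 holds with $\alpha=6$.

Ridge with $\lambda=2$ splits into two blocks. If $j$ samples are of the first kind, the first coordinate has risk $(4+2j)/(2j+2)^2\le1/(j+1)$. Its mean is at most $2/N$.

Let $Z$ collect the other $N-j$ vectors $z$ as rows. By the inverse Wishart mean, the remaining coordinates have risk at most
$$\mathbb E\big[\operatorname{tr}(2ZZ^\top)^{-1}\mid j\big]=\frac{N-j}{2(N^2-N+j-1)}\le\frac1N.$$
So ridge has risk at most $3/N$.

For any $\beta$, the matrix $G$ is scalar. Hence the mean of the SGD output is $\phi w^*$, for a scalar $\phi$ that does not depend on $w^*$. Write the output as $\sum_ty_ta_t$, where the $a_t$ depend only on the features. Then $\sum_t\mathbb E[a_tx_t^\top]=\phi I$.

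Taking traces and applying Cauchy–Schwarz gives $\sum_t\mathbb E\|a_t\|^2\ge\phi^2d/N$. For every $\eta$ and $\beta$, the risk of SGD is therefore at least $(1-\phi)^2+\phi^2d/N\ge1/2$.
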